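\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,esint,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}\def\T{\mathbb{T}}\def\H{\mathbb{H}}\def\V{\mathbb{V}}
\def\X{\mathbb{X}}\def\L{\mathbb{L}}\def\A{\mathrm{A}}\def\D{\mathrm{D}}
\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}\def\u{\boldsymbol{u}}
\def\w{\boldsymbol{w}}\def\f{\boldsymbol{f}}\def\g{\boldsymbol{g}}
\def\ph{\boldsymbol{\varphi}}\def\d{\,\mathrm{d}}\def\Rey{\mathcal{R}}
\DeclareMathOperator{\curl}{curl}
\newcommand{\step}[2]{\par\vskip 2mm\noindent\textbf{Step #1.} \emph{#2}}

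\begin{document}

\title[Large steady forces for CBFeD equations]{Stabilization of convective Brinkman-Forchheimer extended Darcy equations by large steady forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\[
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p=\lambda\f,\quad\nabla\cdot\y=0,
\]
on a torus of dimension two or three, where $\mu,\beta>0$, $\alpha\geq0$, $\gamma\in\R$ and $r>q\geq1$. We ask whether its equilibria need a stabilizing controller when the steady force has large amplitude $\lambda$. Let $r>3$, or $r=3$ with $2\beta\mu>1$. For an open dense set of divergence-free profiles $\f$, containing all nonzero real analytic ones, we prove that for every large $\lambda$ the equilibrium is unique and attracts all solutions exponentially. If $\f$ is smooth and $\curl\f$ has no zero of order $m$ or higher, the rate is at least $\lambda^{2(r-1)/(2r+m(r-1))}$ up to a power of $\log\lambda$, and this exponent is optimal. The threshold $r=3$ is sharp: for $1<r<3$, and for $r=3$ with $\beta\mu$ small, the Kolmogorov force has a linearly unstable equilibrium at every large amplitude. For $r>3$ and small $\mu$, the Kolmogorov flow is linearly unstable in a window of amplitudes and becomes globally stable at an amplitude of order $\mu^{-2(r-1)/(r-3)}$.
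\end{abstract}

\maketitle

\section{Introduction}

A viscous flow is usually expected to lose stability as the force driving it grows, and feedback control is a way of restoring that stability. In a porous medium there is a competing effect. The Forchheimer drag is superlinear, so a fast flow damps its own perturbations more strongly than a slow one. This damping disappears where the fluid is at rest, and such places are often unavoidable. The present work examines which effect prevails.

\subsection{The model}
Let $\T^d=(\R/\mathrm{L}\mathbb{Z})^d$ with $d\in\{2,3\}$. The \emph{convective Brinkman-Forchheimer extended Darcy (CBFeD) equations} for the velocity $\y$ and the pressure $p$ are
\begin{equation}\label{cbf}
\left\{\begin{aligned}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p&=\lambda\f&&\text{in }\T^d\times(0,\infty),\\
\nabla\cdot\y&=0&&\text{in }\T^d\times(0,\infty),\\
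\y(0)&=\y_0&&\text{in }\T^d.
\end{aligned}\right.
\end{equation}
Throughout, $\mu,\beta>0$, $\alpha\geq0$, $\gamma\in\R$ and $r>q\geq1$. For $\gamma<0$, the term with exponent $q$ pumps energy into the fluid. The force does not depend on time. We call $\f$ its \emph{profile} and $\lambda>0$ its \emph{amplitude}. No condition is imposed on the mean of $\y$ or $\f$. Our general stability results require the following.

\begin{hypothesis}\label{hyp}
Either $r>3$, or $r=3$ and $2\beta\mu>1$.
\end{hypothesis}

\subsection{Stabilization}
Under Hypothesis \ref{hyp}, Gautam, Kinra and Mohan \cite[Theorem C.4]{GKM} stabilize an equilibrium $\y_e$ by the proportional controller $-k\mathbf{1}_\Omega(\y-\y_e)$. The gain $k$ must be large, and the uncontrolled region must be thin, in the sense that its first Stokes eigenvalue exceeds a constant determined by the coefficients. They also prove that $\y_e$ is unique under a smallness condition on the force \cite[Theorem B.1]{GKM}.

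Their energy estimate contains the term $\beta\int|\y_e|^{r-1}|\y-\y_e|^2$, which is used only to absorb the convective and pumping terms. But this term is exactly what a proportional controller with gain $\beta|\y_e(x)|^{r-1}$ would produce. This leads to our question:
\begin{quote}
\emph{Does a sufficiently strong steady force make the controller unnecessary?}
\end{quote}

\subsection{Literature survey}
For the solvability and long-time behavior of \eqref{cbf} and of its special case $\gamma=0$, see \cite{HR,KZ,MTT}. The results on uniqueness and global stability of equilibria that we know of are of two kinds. In the first, the force is small, as in \cite[Theorem B.1]{GKM} and in the singleton attractor theorems of \cite{KM}. In the second, the coefficients make the stationary operator monotone, so that the force plays no role; see \cite[Theorem 4.4]{KM2} and the first remark in \cite[Appendix B]{GKM}. We know of no earlier result for \eqref{cbf} in which stability comes from the size of a steady force.

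For the two-dimensional Navier-Stokes equations, the classical test case is the Kolmogorov force $\sin(\kappa x_2)e_1$, studied in \cite{MS}. Marchioro \cite{Mar} proved that on a square torus the flow driven by the lowest mode is globally stable, among flows of zero mean, at every amplitude. We shall see that superlinear damping with $1<r<3$ destroys this stability.

\subsection{Difficulties and approaches}
The problem reduces to bounding $-\mu\Delta+\beta|\y_e|^{r-1}$ from below. A large norm of $\y_e$ does not suffice for this: the flow must be large nearly everywhere. The equilibrium is not explicit, and the pressure prevents comparison arguments.

We use the fact that a pressure gradient cannot balance a force with nonzero curl, so the drag has to do so. This shows first that the limiting Darcy-Forchheimer flow is nonzero almost everywhere on $\{\curl\f\neq0\}$. To obtain a rate, we apply the same idea on small balls and exclude concentration by a reverse H\"older inequality, in the spirit of \cite{GM}.

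For the Kolmogorov force, a thin shear layer forms where the force vanishes. Its Reynolds number tends to zero if $r>3$ and to infinity if $r<3$. We show that the limiting layer has an unstable Rayleigh mode, starting from a Sturm-Liouville problem as in \cite{Lin}. The mode survives viscosity and drag because the linearized operator is a compact perturbation of an accretive one. This last idea is borrowed from \cite{ABC}.

\subsection{Novelties}
The precise statements are in Section \ref{sec:res}.
\begin{itemize}
\item Under Hypothesis \ref{hyp}, the answer is yes for an open dense set of profiles, including all nonzero real analytic ones (Theorem \ref{thm:main}). In particular, in any finite span of Stokes eigenfunctions, only a bounded set of forces can require a controller.
\item Under the same hypothesis, we find the optimal power of $\lambda$ in the decay rate for smooth profiles whose curl vanishes to finite order (Theorem \ref{thm:rate} and Proposition \ref{prop:sharp}). Our lower bound loses a power of $\log\lambda$.
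\item The answer is no for the Kolmogorov force when $1<r<3$, or when $r=3$ and $\beta\mu$ is small. For $r>3$ and small $\mu$, we find the order of the amplitude at which this flow becomes globally stable (Theorem \ref{thm:kol} and Corollary \ref{cor:kol}).
\end{itemize}
The value $\alpha=0$ is allowed. Thus, for the large forces covered by Theorem \ref{thm:main}, we also obtain uniqueness without the Darcy term, a question raised at the end of \cite[Appendix B]{GKM}.

\subsection{Organization of the paper}
Section \ref{sec:fn} introduces the operators and the basic energy estimate. The results are stated in Section \ref{sec:res}. Theorems \ref{thm:main} and \ref{thm:rate} are proved in Sections \ref{sec:main} and \ref{sec:rate}. Section \ref{sec:shear} treats shear flows. Three auxiliary lemmas are proved in Appendix \ref{app}.

\section{Functional settings and operators}\label{sec:fn}

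\subsection{Function spaces}
Let $\H$, $\V$ and $\widetilde\L^{s}$ be the spaces of divergence-free fields in $\mathrm{L}^2$, $\mathrm{H}^1$ and $\mathrm{L}^s$ on $\T^d$. Smooth divergence-free fields are dense in each, by mollification. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathrm{L}^2$, and $\|\cdot\|_s$ for the norm of $\mathrm{L}^s$. We set $\X=\V\cap\widetilde\L^{r+1}$. The symbol $\fint$ denotes an average. For $d=2$, the curl is a scalar.

\subsection{Linear and nonlinear operators}
Let $\mathcal{P}$ be the Leray projection and let $\A=-\Delta$ on $\D(\A)=\V\cap\mathrm{H}^2$. The form $b(\y,\z,\w)=\int(\y\cdot\nabla)\z\cdot\w$ is antisymmetric in $\z,\w$ when $\nabla\cdot\y=0$. Put
\[
F_s(\xi)=|\xi|^{s-1}\xi,\qquad G(\xi)=\alpha\xi+\beta F_r(\xi)+\gamma F_q(\xi).
\]
For $s\geq1$, we have the elementary inequalities
\begin{gather}
(F_s(\xi)-F_s(\zeta))\cdot(\xi-\zeta)\geq\max\Big\{\tfrac12(|\xi|^{s-1}+|\zeta|^{s-1})|\xi-\zeta|^2,\ 2^{1-s}|\xi-\zeta|^{s+1}\Big\},\label{mon}\\
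|F_s(\xi)-F_s(\zeta)|\leq s(|\xi|^{s-1}+|\zeta|^{s-1})|\xi-\zeta|.\label{lip}
\end{gather}
Define $\mathcal{G}:\X\to\X'$ by
\[
\langle\mathcal{G}(\y),\ph\rangle=\mu(\nabla\y,\nabla\ph)+b(\y,\y,\ph)+\int_{\T^d}G(\y)\cdot\ph\d x.
\]
An \emph{equilibrium} for a force $\g\in\H$ is a solution $\y_e\in\X$ of $\mathcal{G}(\y_e)=\g$. Testing with $\y_e$ gives
\begin{equation}\label{en}
\mu\|\nabla\y_e\|^2+\alpha\|\y_e\|^2+\beta\|\y_e\|_{r+1}^{r+1}+\gamma\|\y_e\|_{q+1}^{q+1}=(\g,\y_e),
\end{equation}
and hence, by Young's inequality,
\begin{equation}\label{en2}
\|\nabla\y_e\|^2+\|\y_e\|_{r+1}^{r+1}\leq C\big(1+\|\g\|^{(r+1)/r}\big).
\end{equation}
With this bound, the usual Galerkin argument provides at least one equilibrium.

\subsection{Decay rates}
For $\y\in\X$, let
\[
\delta(\y)=\inf_{\boldsymbol{0}\neq\z\in\X}\frac{\langle\mathcal{G}(\y+\z)-\mathcal{G}(\y),\z\rangle}{\|\z\|^2}.
\]

\begin{definition}
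A force is \emph{laminar} if it has an equilibrium $\y_e$ with $\delta(\y_e)>0$. We call $\delta(\y_e)$ its \emph{rate}.
\end{definition}

A laminar force clearly has only one equilibrium. Under Hypothesis \ref{hyp}, for every $\y_0\in\H$ the system \eqref{cbf} has a unique weak solution in
\[
\mathrm{C}([0,T];\H)\cap\mathrm{L}^2(0,T;\V)\cap\mathrm{L}^{r+1}(0,T;\widetilde\L^{r+1}),\qquad T>0;
\]
see \cite[Theorem 3.3]{GKM} with $\mathcal{K}=\H$. Since $r\geq3$, mollification in $x$ justifies the identity
$\frac12\frac{\mathrm{d}}{\mathrm{d}t}\|\y-\y_e\|^2=-\langle\mathcal{G}(\y)-\mathcal{G}(\y_e),\y-\y_e\rangle$. Therefore
\begin{equation}\label{decay}
\|\y(t)-\y_e\|\leq e^{-\delta(\y_e)t}\|\y_0-\y_e\|\qquad\text{for all }t\geq0,\ \y_0\in\H.
\end{equation}

If $\y_e$ is of class $\mathrm{C}^1$, the linearized operator
\[
\mathcal{L}\z=\mathcal{P}\big[-\mu\Delta\z+(\y_e\cdot\nabla)\z+(\z\cdot\nabla)\y_e+DG(\y_e)\z\big],\qquad\z\in\D(\A),
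\]
has compact resolvent. Let $\sigma(\y_e)$ be the infimum of the real parts of its eigenvalues. The equilibrium is \emph{linearly unstable} if $\sigma(\y_e)<0$. Using small multiples of the real and imaginary parts of an eigenfunction in the definition of $\delta$, we find
\begin{equation}\label{ds}
\delta(\y_e)\leq\sigma(\y_e).
\end{equation}
Our lower bounds will concern $\delta$, and our upper bounds will concern $\sigma$.

The next lemma is the monotonicity estimate of \cite[Proposition A.1 and Remark A.2]{GKM}, with the weighted term retained. Set
\[
\Sigma(\y)=\inf\Big\{\mu\|\nabla\z\|^2+\beta\int_{\T^d}|\y|^{r-1}|\z|^2\d x:\ \z\in\V,\ \|\z\|=1\Big\}.
\]

\begin{lemma}\label{lem:en}
Under Hypothesis \ref{hyp}, there are $c_0>0$ and $\mathfrak{K}\geq0$, depending only on the coefficients and exponents, such that
\[
\delta(\y)\geq c_0\Sigma(\y)+\alpha-\mathfrak{K}\qquad\text{for all }\y\in\X.
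\]
For $r>3$, one can take $c_0=\frac14$ and
\begin{equation}\label{K}
\mathfrak{K}=C(r,q)\Big[\mu^{-1}(\beta\mu)^{-\frac{2}{r-3}}+|\gamma|^{\frac{r-1}{r-q}}\beta^{-\frac{q-1}{r-q}}\Big].
\end{equation}
\end{lemma}

\begin{proof}
The convective contribution is $-b(\z,\z,\y)$. For $0<\vartheta<1$, its modulus is at most $\vartheta\mu\|\nabla\z\|^2+(4\vartheta\mu)^{-1}\int|\y|^2|\z|^2$. Put $j(t)=\frac\beta2t^{r-1}-q|\gamma|t^{q-1}$. By \eqref{mon} and \eqref{lip},
\[
\langle\mathcal{G}(\y+\z)-\mathcal{G}(\y),\z\rangle\geq(1-\vartheta)\mu\|\nabla\z\|^2+\int_{\T^d}\Big(\alpha+j(|\y+\z|)+j(|\y|)-\frac{|\y|^2}{4\vartheta\mu}\Big)|\z|^2\d x.
\]
If $r>3$, take $\vartheta=\frac12$. By Young's inequality, both $t^2/(2\mu)$ and $q|\gamma|t^{q-1}$ are at most $\frac\beta8t^{r-1}$ plus a constant of the form \eqref{K}. If $r=3$, choose $\vartheta<1$ with $(4\vartheta\mu)^{-1}<\beta/2$, and absorb the pumping term into half of the remaining margin.
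\end{proof}

\subsection{The Darcy-Forchheimer flow}
For $\f\in\H$, let $\u_{\f}$ be the unique minimizer of $\frac{1}{r+1}\|\u\|_{r+1}^{r+1}-(\f,\u)$ on $\widetilde\L^{r+1}$. It is characterized by
\begin{equation}\label{df}
\int_{\T^d}F_r(\u_{\f})\cdot\ph\d x=(\f,\ph)\qquad\text{for all }\ph\in\widetilde\L^{r+1}.
\end{equation}
By \eqref{mon}, the map $\f\mapsto\u_{\f}$ is continuous from $\H$ to $\widetilde\L^{r+1}$. The \emph{stagnation set} is $Z_{\f}=\{\u_{\f}=\boldsymbol{0}\}$. For a measurable set $Z$, put
\[
\Lambda(Z)=\inf\big\{\|\nabla\z\|^2:\ \z\in\V,\ \|\z\|=1,\ \z=\boldsymbol{0}\text{ a.e. outside }Z\big\},
\]
with $\inf\varnothing=\infty$. An admissible $\z$ satisfies $1\leq|Z|^{1/2}\|\z\|_4^2\leq C|Z|^{1/2}(1+\|\nabla\z\|^2)$. Hence
\begin{equation}\label{fk}
\Lambda(Z)\geq c|Z|^{-1/2}-1.
\end{equation}

\section{Stability and instability results}\label{sec:res}

The first theorem says that a large force acts like a proportional controller of infinite gain, whose uncontrolled region is the stagnation set.

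\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp}. Let $\lambda_n\to\infty$ and $\f_n\to\f$ in $\H$, and let $\y_n$ be any equilibrium for $\lambda_n\f_n$. Then
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\delta(\y_n)\geq c_0\mu\Lambda(Z_{\f})+\alpha-\mathfrak{K}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\f\in\H$ is nonzero and real analytic, or that $\f\in\D(\A)$ and $\curl\f\neq0$ a.e. Then $\lambda\f$ is laminar for all large $\lambda$, and its rate tends to infinity with $\lambda$.
\item[(ii)] There is an open dense set $\mathscr{O}\subset\H$, containing the profiles in \textup{(i)}, such that for each $\f\in\mathscr{O}$ the force $\lambda\f$ is laminar for all large $\lambda$.
\item[(iii)] Let $\mathcal{K}\subset\H$ be a finite-dimensional space of real analytic fields. For each $\delta_0>0$, all forces in $\mathcal{K}$ outside a bounded set are laminar with rate at least $\delta_0$.
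\end{enumerate}
\end{theorem}

For an integer $m\geq1$, let
\[
\theta_m=\frac{2(r-1)}{2r+m(r-1)}.
\]

\begin{theorem}\label{thm:rate}
Assume Hypothesis \ref{hyp}. Let $\f\in\H$ be of class $\mathrm{C}^{m+1}$ and satisfy
\begin{equation}\label{type}
\sum_{j=0}^{m-1}|\nabla^j\curl\f(x)|>0\qquad\text{for every }x\in\T^d.
\end{equation}
Then there is $c>0$ such that, for all large $\lambda$, the force $\lambda\f$ is laminar and its equilibrium $\y_\lambda$ satisfies
\[
\delta(\y_\lambda)\geq c\,\lambda^{\theta_m}(\log\lambda)^{-r(r+1)}.
\]
\end{theorem}

Every nonconstant real analytic profile satisfies \eqref{type} for some $m$. When $d=2$, the value $m=1$ cannot occur, because $\curl\f$ has mean zero. The next result shows that $\theta_m$ is optimal, and that some restriction on the profile is necessary.

\begin{proposition}\label{prop:sharp}
\textup{(i)} Assume Hypothesis \ref{hyp}. Let $m\geq2$, or let $m=1$ and $d=3$. There is a trigonometric polynomial $\f\in\H$ satisfying \eqref{type} for which $\sigma(\y_\lambda)\leq C\lambda^{\theta_m}$ for all large $\lambda$.

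\textup{(ii)} Let $d=3$, $q=1$, $\mu=\beta=1$ and $\alpha+\gamma=-1$. There is $a_0=a_0(r)$ with the following property. If $g$ is a smooth, odd, $\mathrm{L}$-periodic function vanishing on $[-a_0,a_0]$, and $\mathrm{L}>2a_0$, then $\lambda g(x_3)e_1$ has a linearly unstable equilibrium for every $\lambda$.
\end{proposition}

We turn to the \emph{Kolmogorov profile} $\f=\sin(\kappa x_d)e_1$, with $\kappa=2\pi/\mathrm{L}$. Define a velocity $U$ and a length $\ell$ by
\begin{equation}\label{bal}
\frac{\mu U}{\ell^2}=\beta U^r=\lambda\kappa\ell,\qquad\text{so that}\qquad U=\Big(\frac{\kappa^2\lambda^2\mu}{\beta^3}\Big)^{\frac1{3r-1}}.
\end{equation}
These are the scales of the shear layer at $x_d=0$. Put
\[
\Rey=\frac{U\ell}{\mu}=(\beta\mu)^{-\frac12}U^{\frac{3-r}2},\qquad\eta=\kappa\ell+\frac{\alpha+|\gamma|U^{q-1}}{\beta U^{r-1}}.
\]
Thus $\Rey$ is the Reynolds number of the layer, and $\eta\to0$ as $\lambda\to\infty$.

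\begin{theorem}\label{thm:kol}
Let $r>q\geq1$. There are positive constants $\eta_0,R_1,R_2,c,C$, depending only on $r$ and $q$, such that whenever $\eta\leq\eta_0$ the Kolmogorov force has an equilibrium $\y_\lambda=Y(x_d)e_1$ with the following properties.
\begin{enumerate}
\item[(i)] If $r>3$ and $\Rey\leq R_1$, then $c\mu\ell^{-2}\leq\delta(\y_\lambda)\leq\sigma(\y_\lambda)\leq C\mu\ell^{-2}$.
\item[(ii)] If $\Rey\geq R_2$, then $\sigma(\y_\lambda)\leq-cU/\ell$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:kol}
The following hold for the Kolmogorov force.
\begin{enumerate}
\item[(i)] If $1<r<3$, or if $r=3$ and $\beta\mu\leq R_2^{-2}$, then $\y_\lambda$ is linearly unstable for all large $\lambda$.
\item[(ii)] If $r>3$, then $\delta(\y_\lambda)$ and $\sigma(\y_\lambda)$ are of exact order $\lambda^{\theta_1}$ as $\lambda\to\infty$.
\item[(iii)] Let $r>3$, and fix all parameters except $\mu$ and $\lambda$. There are $c_1,C_1>0$ such that, for all $\mu\leq1$,
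\begin{align*}
\y_\lambda\text{ is linearly unstable}\quad&\text{if}\quad C_1\mu^{-\frac12}\leq\lambda\leq c_1\mu^{-\frac{2(r-1)}{r-3}},\\
\lambda\f\text{ is laminar}\quad&\text{if}\quad\lambda\geq C_1\mu^{-\frac{2(r-1)}{r-3}}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from the formula for $\Rey$ and from $\mu\ell^{-2}=\beta U^{r-1}$. For (iii), the condition $\eta\leq\eta_0$ holds once $U$ exceeds a constant independent of $\mu\leq1$, that is, once $\lambda\geq C_1\mu^{-1/2}$. By \eqref{bal}, $\Rey$ is a fixed multiple of a negative power of $\lambda\mu^{2(r-1)/(r-3)}$. Now apply Theorem \ref{thm:kol}.
\end{proof}

\begin{remark}
The window in (iii) is nonempty for small $\mu$, so increasing the force does turn an unstable flow into a globally stable one. We do not know whether the logarithm in Theorem \ref{thm:rate} can be removed. For $r=3$, we leave open the range $R_2^{-2}<\beta\mu\leq\frac12$.
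\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\step{I}{The large force limit.} Write $\u=\u_{\f}$, $U_n=(\lambda_n/\beta)^{1/r}$ and $\u_n=\y_n/U_n$. By \eqref{en2}, the sequence $\u_n$ is bounded in $\mathrm{L}^{r+1}$. Dividing \eqref{en} by $\beta U_n^{r+1}$ and dropping nonnegative terms, we obtain
\begin{equation}\label{e1}
\|\u_n\|_{r+1}^{r+1}\leq(\f,\u_n)+o(1).
\end{equation}
Test the equation with a smooth divergence-free $\ph$, move all derivatives onto $\ph$, and divide by $\beta U_n^r$. This gives
\[
\int_{\T^d}F_r(\u_n)\cdot\ph\d x=(\f_n,\ph)+O\big(U_n^{1-r}+U_n^{2-r}+U_n^{q-r}\big)\longrightarrow(\f,\ph).
\]
Since $F_r(\u_n)$ is bounded in $\mathrm{L}^{(r+1)/r}$, the convergence extends to all $\ph\in\widetilde\L^{r+1}$, and in particular to $\ph=\u$. By \eqref{mon}, \eqref{df} and \eqref{e1},
\[
2^{1-r}\|\u_n-\u\|_{r+1}^{r+1}\leq\|\u_n\|_{r+1}^{r+1}-(\f,\u_n)+(\f,\u)-\int_{\T^d}F_r(\u_n)\cdot\u\d x\leq o(1).
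\]

\step{II}{Proof of \eqref{liminf}.} By Lemma \ref{lem:en}, it suffices to prove that $\liminf\Sigma(\y_n)\geq\mu\Lambda(Z_{\f})$. Passing to a subsequence, we may assume that $\Sigma(\y_n)$ has a finite limit $\Sigma_\infty$. Choose $\z_n\in\V$ with $\|\z_n\|=1$ and
\[
\mu\|\nabla\z_n\|^2+\beta U_n^{r-1}\int_{\T^d}|\u_n|^{r-1}|\z_n|^2\d x\longrightarrow\Sigma_\infty.
\]
Along a further subsequence, $\z_n\to\z$ weakly in $\V$, strongly in $\H$ and a.e., while $\u_n\to\u$ a.e. Fatou's lemma gives $\int|\u|^{r-1}|\z|^2=0$. Hence $\z$ is admissible for $\Lambda(Z_{\f})$, and $\mu\Lambda(Z_{\f})\leq\mu\|\nabla\z\|^2\leq\Sigma_\infty$.

\step{III}{If $\f\in\D(\A)$, then $\curl\f=0$ a.e. on $Z_{\f}$.} Let $D_hv=v(\cdot+h)-v$ and $\varrho_h=|\u|^{r-1}+|\u(\cdot+h)|^{r-1}$. By \eqref{mon}, \eqref{df} and translation invariance,
\[
\frac12\int_{\T^d}\varrho_h|D_h\u|^2\d x\leq(D_h\f,D_h\u)=(D_{-h}D_h\f,\u)\leq C|h|^2\|\f\|_{\mathrm{H}^2}\|\u\|.
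\]
Then \eqref{lip} and H\"older's inequality yield
\[
\|D_hF_r(\u)\|_{\frac{r+1}r}\leq r\,\|\varrho_h^{1/2}\|_{\frac{2(r+1)}{r-1}}\,\|\varrho_h^{1/2}D_h\u\|\leq C|h|.
\]
Thus $F_r(\u)\in\mathrm{W}^{1,(r+1)/r}$. By \eqref{df}, $\curl F_r(\u)=\curl\f$. The derivatives of a Sobolev function vanish a.e. on its zero set, and the claim follows.

\step{IV}{Conclusion.} Let $\f\neq\boldsymbol{0}$ be real analytic. If $\curl\f\not\equiv0$, then $\curl\f\neq0$ a.e. Otherwise $\f$ is a nonzero constant, and so is $\u_{\f}$. By Step III, every profile in (i) therefore has $|Z_{\f}|=0$, and so $\Lambda(Z_{\f})=\infty$. Now \eqref{liminf} proves (i). It also proves (iii), because the unit sphere of $\mathcal{K}$ is compact.

For (ii), use \eqref{fk} to choose $\varepsilon_0>0$ such that $c_0\mu\Lambda(Z)>\mathfrak{K}$ whenever $|Z|<\varepsilon_0$. Put $\mathscr{O}=\{\f\in\H:|Z_{\f}|<\varepsilon_0\}$. By \eqref{liminf}, these profiles have the required property. The set $\mathscr{O}$ is dense, since it contains all nonzero trigonometric polynomials in $\H$. Finally, if $\f_n\to\f$, then $\u_{\f_n}\to\u_{\f}$ a.e. along a subsequence of any given subsequence. Hence $\limsup|Z_{\f_n}|\leq|Z_{\f}|$, and $\mathscr{O}$ is open.\qed

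\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

Let $\y$ be any equilibrium for $\lambda\f$. For a constant $K\geq1$ to be chosen, put in this section
\[
\ell=(K/\lambda)^{\theta_m/2},\qquad N_*=\ell^{-\frac2{r-1}},\qquad\text{so that}\qquad\lambda\ell^m=KN_*^r.
\]
We take $\lambda$ so large that $\ell$ is small. Since $N_*\geq1$ and $r\geq3$,
\begin{equation}\label{scales}
\ell^{-2}=N_*^{r-1},\qquad\ell^{-1}=N_*^{\frac{r-1}2}\leq N_*^{r-2}.
\end{equation}
Fix $x_0\in\T^d$ and write $B_\rho=B(x_0,\rho)$. All constants are independent of $x_0$, $\y$ and $\lambda$. Until $K$ is fixed, they are also independent of $K$.

\step{I}{The force modulo gradients.} By \eqref{type} and compactness,
\[
\omega:=\sum_{j=0}^{m-1}\ell^{j+1}|\nabla^j\curl\f(x_0)|\geq c\ell^m.
\]
Let $T$ be the Taylor polynomial of $\curl\f$ at $x_0$ of degree $m-1$. On $B_{2\ell}$, we have $|\curl\f-T|\leq C\ell^m$ and $|\nabla^jT|\leq C\omega\ell^{-1-j}$. The Poincar\'e lemma, with
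$\Pi(x)=\int_0^1\f(x_0+t(x-x_0))\cdot(x-x_0)\d t$, gives
\begin{equation}\label{upper}
|\f-\nabla\Pi|\leq C\ell\sup_{B_{2\ell}}|\curl\f|\leq C\omega\qquad\text{on }B_{2\ell}.
\end{equation}
Fix a nonzero smooth $\chi_0\geq0$ with compact support in the unit ball. Set $\chi_\ell=\chi_0((\cdot-x_0)/\ell)$ and $\ph=\ell^2\omega^{-1}\curl^*(\chi_\ell T)$, where $\curl^*$ is the formal adjoint of $\curl$. This field is divergence-free, is supported in $B_\ell$, and satisfies $|\nabla^j\ph|\leq C\ell^{-j}$ for $j\leq2$. All norms on polynomials of degree less than $m$ are equivalent. Hence, for small $\ell$,
\begin{equation}\label{lower}
\fint_{B_\ell}\f\cdot\ph\d x=\frac{\ell^2}\omega\fint_{B_\ell}\chi_\ell\,T\cdot\curl\f\d x\geq2c\omega-C\ell^{m+1}\geq c\omega.
\end{equation}

\step{II}{The velocity is large on average.} Let $N_0=(\fint_{B_\ell}|\y|^r)^{1/r}$. Test the equation with $\ph$ and move all derivatives onto $\ph$. By \eqref{lower} and \eqref{scales},
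\[
cKN_*^r\leq\lambda\omega\leq C\big(\ell^{-2}N_0+\ell^{-1}N_0^2+N_0+N_0^q+N_0^r\big)\leq C\max\{N_0,N_*\}^r.
\]
Fix $K$ with $cK>C$. Then
\begin{equation}\label{large}
N_0\geq N_*\qquad\text{and}\qquad\lambda\omega\leq CN_0^r.
\end{equation}

\step{III}{Choice of a radius.} Put $E(\rho)=\int_{B_\rho}(|\nabla\y|^2+|\y|^{r+1})\d x$. By \eqref{en2}, $E(2\ell)\leq C\lambda^{(r+1)/r}$. By \eqref{large}, $E(\ell)\geq c\ell^d$. Thus $E(2\ell)\leq2^nE(\ell)$, where $n=\lceil C\log\lambda\rceil$. Dividing $[\ell,2\ell]$ into $n$ equal parts, we find radii
\[
\ell\leq\rho<R\leq2\ell\qquad\text{with}\qquad R-\rho=\ell/n,\qquad E(R)\leq2E(\rho).
\]
Define
\[
M=\Big(\frac{E(R)}{|B_R|}\Big)^{\frac1{r+1}},\qquad N=\Big(\fint_{B_R}|\y|^r\d x\Big)^{\frac1r}.
\]
Then $M\geq N\geq cN_0\geq cN_*\geq c$.

\step{IV}{A reverse H\"older inequality.} We claim that
\begin{equation}\label{rh}
M\leq CnN.
\end{equation}
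Choose $\chi\in\mathrm{C}_c^\infty(B_R)$ with $0\leq\chi\leq1$, $\chi=1$ on $B_\rho$ and $|\nabla\chi|\leq Cn/\ell$. The function $\y\cdot\nabla\chi$ has mean zero on $B_R$. Bogovski\u{\i}'s theorem \cite[Theorem III.3.1]{Gal} states that any $v\in\mathrm{L}^r(B_R)$ of mean zero is the divergence of some $\w\in\mathrm{W}_0^{1,r}(B_R)$ with $\|\nabla\w\|_r\leq C(d,r)\|v\|_r$. Apply it to $v=\y\cdot\nabla\chi$. Since $r\geq3\geq d$, Sobolev's inequality then gives
\[
\ell\Big(\fint_{B_R}|\nabla\w|^r\d x\Big)^{\frac1r}+\Big(\fint_{B_R}|\w|^{r+1}\d x\Big)^{\frac1{r+1}}\leq CnN.
\]
Extended by zero, $\chi\y-\w$ belongs to $\X$. Testing the equation with it, we obtain
\[
\fint_{B_R}\chi\big(\mu|\nabla\y|^2+G(\y)\cdot\y\big)\d x=I_1+I_2+I_3+I_4,
\]
where
\begin{align*}
I_1&=\mu\fint_{B_R}\nabla\y:(\nabla\w-\y\otimes\nabla\chi)\d x,&
I_2&=\fint_{B_R}\Big(\tfrac12|\y|^2\y\cdot\nabla\chi-(\y\cdot\nabla)\w\cdot\y\Big)\d x,\\
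I_3&=\fint_{B_R}G(\y)\cdot\w\d x,&
I_4&=\lambda\fint_{B_R}(\f-\nabla\Pi)\cdot(\chi\y-\w)\d x.
\end{align*}
By H\"older's inequality, \eqref{scales}, \eqref{upper} and \eqref{large},
\begin{align*}
|I_1|&\leq CM^{\frac{r+1}2}\,nN\ell^{-1}\leq CnNM^r,&|I_2|&\leq CnN^3\ell^{-1}\leq CnN^{r+1},\\
|I_3|&\leq C(1+M^r)\,nN,&|I_4|&\leq C\lambda\omega\,nN\leq CnN^{r+1}.
\end{align*}
Also $G(\y)\cdot\y\geq\frac\beta2|\y|^{r+1}-C$. Since $M\geq N\geq c$, we conclude that
\[
M^{r+1}\leq\frac{2E(\rho)}{|B_R|}\leq CnNM^r,
\]
which is \eqref{rh}.

\step{V}{Conclusion.} Let $S=\{x\in B_R:|\y(x)|^r\geq N^r/2\}$. Then
\[
\frac{N^r}2\leq\frac1{|B_R|}\int_S|\y|^r\d x\leq M^r\Big(\frac{|S|}{|B_R|}\Big)^{\frac1{r+1}}.
\]
By \eqref{rh}, $|S|\geq cn^{-r(r+1)}|B_R|$. On $S$, we have $|\y|^{r-1}\geq cN_*^{r-1}=c\ell^{-2}$. Lemma \ref{lem:poin} therefore gives, for every $\z\in\V$,
\[
\int_{B(x_0,\ell)}|\z|^2\d x\leq Cn^{r(r+1)}\ell^2\int_{B(x_0,2\ell)}\big(|\nabla\z|^2+|\y|^{r-1}|\z|^2\big)\d x.
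\]
Integrating over $x_0\in\T^d$, we obtain $\Sigma(\y)\geq c\ell^{-2}n^{-r(r+1)}$. The theorem follows from Lemma \ref{lem:en}.\qed

\section{Shear flows}\label{sec:shear}

\subsection{Reduction and scaling}
Let $\f=(g(x_d),0)$, where $g$ is smooth, periodic and $\R^{d-1}$-valued. Every periodic solution of
\begin{equation}\label{ode}
-\mu Y''+G(Y)=\lambda g
\end{equation}
gives an equilibrium $\y_e=(Y(x_d),0)$. Since $G$ is the gradient of an even function with superlinear growth, a solution exists by minimization. It is of class $\mathrm{C}^3$, because $G\in\mathrm{C}^1$. On fields $(\zeta(x_d),0)$, the operator $\mathcal{L}$ acts as the self-adjoint operator $-\mu\zeta''+DG(Y)\zeta$. Thus
\begin{equation}\label{rq}
\sigma(\y_e)\int_0^{\mathrm{L}}|\zeta|^2\d x_d\leq\int_0^{\mathrm{L}}\big(\mu|\zeta'|^2+DG(Y)\zeta\cdot\zeta\big)\d x_d
\end{equation}
for all periodic $\zeta\in\mathrm{H}^1$.

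Given $\ell>0$, define $U$ by $\beta U^{r-1}=\mu\ell^{-2}$, and write $Y(\ell s)=UW(s)$. Then \eqref{ode} becomes
\begin{equation}\label{W}
-W''+F_r(W)+\tilde\alpha W+\tilde\gamma F_q(W)=h,
\end{equation}
where
\[
\tilde\alpha=\frac\alpha{\beta U^{r-1}},\qquad\tilde\gamma=\frac\gamma{\beta U^{r-q}},\qquad h(s)=\frac{\lambda g(\ell s)}{\beta U^r}.
\]
Suppose that $\ell\leq\mathrm{L}/4$, that $\tilde\alpha,|\tilde\gamma|\leq1$, and that $|h|\leq H$ on $[-2,2]$. By Lemma \ref{lem:ko}, $W$ is bounded on $[-1,1]$ in terms of $H$, $r$ and $q$. Hence $|DG(Y)|\leq C\mu\ell^{-2}$ on $[-\ell,\ell]$. Using a bump function supported in this interval in \eqref{rq}, we obtain
\begin{equation}\label{sup}
\sigma(\y_e)\leq C(H,r,q)\,\mu\ell^{-2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) For $m\geq2$, take $g(s)=\sin^m(\kappa s)e_1$. For $m=1$ and $d=3$, take $g(s)=(\sin\kappa s,\,1-\cos\kappa s)$. In both cases \eqref{type} holds and $|g(s)|\leq C|s|^m$. With $\ell=\lambda^{-\theta_m/2}$, the function $h$ is bounded on $[-2,2]$ independently of $\lambda$, while $\tilde\alpha,\tilde\gamma\to0$. For large $\lambda$, the shear flow is the only equilibrium, by Theorem \ref{thm:rate}. So \eqref{sup} proves the claim.

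(ii) Minimizing among odd functions gives an odd scalar solution $Y$ of \eqref{ode}. Suppose the statement fails for every choice of $a_0$. Then there are such solutions $Y_n$, on tori of possibly different sizes, with $\sigma(Y_ne_1)\geq0$ and
\[
Y_n''=(|Y_n|^{r-1}-1)Y_n\qquad\text{on }[-n,n].
\]
By Lemma \ref{lem:ko}, they are uniformly bounded on $[-n+2,n-2]$. A subsequence converges locally to a bounded solution $Y$ on $\R$ with $Y(0)=0$. The function $(|Y|-1)_+$ is bounded and convex, and it vanishes at $0$, so it vanishes identically. Therefore $V=|Y|^{r-1}-1$ satisfies $V\leq0$ and $V(0)=-1$. A sufficiently wide cut-off function $\chi$ then has $\int(\chi'^2+V\chi^2)<0$. Since $DG(Y_ne_1)e_2=(|Y_n|^{r-1}-1)e_2$, the choice $\zeta=\chi e_2$ in \eqref{rq} gives $\sigma(Y_ne_1)<0$ for large $n$. This is a contradiction.
\end{proof}

\subsection{The Kolmogorov layer}
From now on, $U$ and $\ell$ are given by \eqref{bal}, and $W$ is scalar. Then
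\[
h(s)=\frac{\sin(\kappa\ell s)}{\kappa\ell},\qquad\eta=\kappa\ell+\tilde\alpha+|\tilde\gamma|.
\]
Let $S=\pi/(2\kappa\ell)$. Minimize the energy functional of \eqref{W} over $\{W\in\mathrm{H}^1(0,S):W(0)=0\}$. The function $h$ is nonnegative and increasing on $[0,S]$. By the P\'olya-Szeg\H{o} and Hardy-Littlewood inequalities, replacing $W$ by the nondecreasing rearrangement of $|W|$ does not increase the energy. We may thus choose a nondecreasing minimizer. It satisfies $W'(S)=0$.

Extend $W$ oddly across $0$ and evenly across $\pm S$. We obtain a $4S$-periodic solution of \eqref{W}. This defines the equilibrium $\y_\lambda$ of Theorem \ref{thm:kol}.

\begin{lemma}\label{lem:layer}
Let $W_n$ be such solutions, with $\eta_n\to0$. A subsequence converges in $\mathrm{C}^2_{\mathrm{loc}}(\R)$ to an odd nondecreasing solution $W\in\mathrm{C}^3(\R)$ of $-W''+F_r(W)=s$. This limit is concave on $(0,\infty)$, with $W'(0)>0$ and $W''\in\mathrm{L}^1(\R)$. As $s\to\infty$, we have $W\to\infty$ and $W',W''\to0$. Moreover,
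\begin{equation}\label{tail}
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{R\leq|s|\leq S_n}|W_n'(s)|=0.
\end{equation}
\end{lemma}

\begin{proof}
Since $|h_n(s)|\leq|s|$, Lemma \ref{lem:ko} gives $|W_n(s)|\leq C(1+|s|)^{1/r}$. The convergence follows from the equation and the Arzel\`a-Ascoli theorem. The limit cannot vanish on an interval, so it is positive and smooth on $(0,\infty)$. It is unbounded, since otherwise $W''\to-\infty$.

On $(0,\infty)$, the function $v=W''=W^r-s$ satisfies
\[
v''=rW^{r-1}v+r(r-1)W^{r-2}W'^2\geq rW^{r-1}v.
\]
Suppose that $v$ is positive somewhere. Since $v(0)=0$, there is $s_1>0$ with $v(s_1)>0$ and $v'(s_1)>0$. The inequality then forces $v$ to grow exponentially, contrary to $|v|\leq C(1+s)$. So $W$ is concave on $(0,\infty)$, and $W^r\leq s$ there.

It follows that $W'(0)>0$, that $0\leq W'\leq W/s\to0$, and that $\int_0^\infty|W''|=W'(0)$. Also, $W'''=rW^{r-1}W'-1$ lies in $[-1,r-1]$. Being integrable and Lipschitz, $W''$ tends to zero.

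To prove \eqref{tail}, fix $R$ with $W(R)\geq2$. For large $n$, monotonicity gives $W_n\geq W(R)/2$ on $[R,S_n]$. The function $v_n=W_n'\geq0$ vanishes at $S_n$ and satisfies
\[
-v_n''+\big(rW_n^{r-1}+\tilde\alpha_n+q\tilde\gamma_nW_n^{q-1}\big)v_n=h_n'\leq1.
\]
For large $n$, the coefficient of $v_n$ is at least $(W(R)/2)^{r-1}$ on $[R,S_n]$. By the maximum principle,
\[
v_n\leq\max\big\{W_n'(R),\ (W(R)/2)^{1-r}\big\}\qquad\text{on }[R,S_n].
\]
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kol}\textup{(i)}}
By Lemma \ref{lem:layer}, there are $c,\eta_0>0$ such that $\eta\leq\eta_0$ implies $S\geq3$ and $W(1)\geq c$. Otherwise, some limit would vanish at $s=1$. Hence $\beta|Y|^{r-1}\geq c\mu\ell^{-2}$ on at least half of every interval of length $4\ell$. Apply Lemma \ref{lem:poin} on these intervals in the $x_d$ direction, and integrate over their positions. This gives $\Sigma(\y_\lambda)\geq c\mu\ell^{-2}$.

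On the other hand, \eqref{K} and \eqref{bal} give
\[
\mathfrak{K}=C(r,q)\Big[\Rey^{\frac{2(r-1)}{r-3}}+|\tilde\gamma|^{\frac{r-1}{r-q}}\Big]\mu\ell^{-2}.
\]
If $R_1$ and $\eta_0$ are small, Lemma \ref{lem:en} yields the lower bound. The other two inequalities are \eqref{ds} and \eqref{sup}.\qed

\subsection{Proof of Theorem \ref{thm:kol}\textup{(ii)}}
Consider any sequence of parameters with $\eta_n\to0$ and $\varepsilon_n:=1/\Rey_n\to0$. It suffices to find a subsequence along which $(\ell_n/U_n)\sigma(\y_{\lambda_n})$ stays below a negative constant. Indeed, if no choice of $\eta_0,R_2,c$ worked, there would be such a sequence with $(\ell_n/U_n)\sigma(\y_{\lambda_n})>-1/n$.

\step{I}{The inviscid mode.} Pass to a subsequence as in Lemma \ref{lem:layer}, with limit $W$. By Lemma \ref{lem:ray}, there are $k>0$ and $\nu_0>0$ such that Rayleigh's equation
\begin{equation}\label{ray}
(\nu+ikW)(k^2\psi-\psi'')+ikW''\psi=0
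\end{equation}
has, for $\nu=\nu_0$, a solution $\psi_0\neq0$ that decays exponentially together with $\psi_0'$. By the same lemma, there is a closed disc $\mathbb{D}$ centered at $\nu_0$, of radius at most $\nu_0/2$, such that \eqref{ray} has no nonzero $\mathrm{L}^2$ solution for $\nu\in\partial\mathbb{D}$.

\step{II}{An invariant subspace.} Choose $k_n\in\kappa_n\ell_n\mathbb{N}$ with $k_n\to k$. Consider the periodic fields
\[
\z=e^{ik_nx_1/\ell_n}\big(\psi'(s)e_1-ik_n\psi(s)e_d\big),\qquad s=x_d/\ell_n,
\]
where $\psi$ is odd about $s=\pm S_n$. Since $W_n$ is even about these points, such fields form an invariant subspace for $\mathcal{L}$. We identify it with $X_n=\mathrm{H}_0^1(-S_n,S_n)$, with inner product and norm
\[
(\psi,\phi)_n=\int\big(\psi'\bar\phi'+k_n^2\psi\bar\phi\big)\d s,\qquad\|\psi\|_{(n)}^2=(\psi,\psi)_n.
\]
Elements of $X_n$ are extended by zero to $\R$. The restriction $L_n$ of $(\ell_n/U_n)\mathcal{L}$ to this subspace has compact resolvent. It is associated with the form $\mathfrak{t}_n+\mathfrak{s}_n+\varepsilon_n\mathfrak{v}_n$ on $X_n\cap\mathrm{H}^2(-S_n,S_n)$, where
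\begin{align*}
\mathfrak{t}_n(\psi,\phi)&=ik_n\int W_n\big(\psi'\bar\phi'+k_n^2\psi\bar\phi\big)\d s,\qquad\mathfrak{s}_n(\psi,\phi)=-ik_n\int W_n'\psi\bar\phi'\d s,\\
\mathfrak{v}_n(\psi,\phi)&=\int\Big(\psi''\bar\phi''+(2k_n^2+D_{1,n})\psi'\bar\phi'+k_n^2(k_n^2+D_{2,n})\psi\bar\phi\Big)\d s.
\end{align*}
All integrals are over $(-S_n,S_n)$, and
\[
D_{1,n}=r|W_n|^{r-1}+\tilde\alpha_n+q\tilde\gamma_n|W_n|^{q-1},\qquad D_{2,n}=|W_n|^{r-1}+\tilde\alpha_n+\tilde\gamma_n|W_n|^{q-1}.
\]
These two functions are bounded below on $\R$ and bounded on compact sets, uniformly in $n$. In particular,
\begin{equation}\label{acc}
\operatorname{Re}\mathfrak{t}_n(\psi,\psi)=0,\qquad\mathfrak{v}_n(\psi,\psi)\geq-C\|\psi\|_{(n)}^2.
\end{equation}
Let $\mathfrak{a}_\nu$ be the form on $\R$ obtained from $\nu(\cdot,\cdot)_n+\mathfrak{t}_n+\mathfrak{s}_n$ by replacing $k_n,W_n$ with $k,W$. An integration by parts shows that \eqref{ray} has the weak form $\mathfrak{a}_\nu(\psi,\phi)=0$ for all $\phi\in\mathrm{C}_c^\infty(\R)$. Weak solutions are classical when $\operatorname{Re}\nu>0$, since $\nu+ikW$ does not vanish.

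\step{III}{A bound on $\partial\mathbb{D}$.} We claim that, for large $n$,
\begin{equation}\label{res}
\|\psi\|_{(n)}\leq C\|(\nu+L_n)\psi\|_{(n)}\qquad\text{for all }\nu\in\partial\mathbb{D},\ \psi\in\D(L_n).
\end{equation}
If not, then along a subsequence there are $\nu_n\to\nu\in\partial\mathbb{D}$ and $\psi_n$ with $\|\psi_n\|_{(n)}=1$ and $\|(\nu_n+L_n)\psi_n\|_{(n)}\to0$. We may assume that $\psi_n\to\psi$ weakly in $\mathrm{H}^1(\R)$ and locally uniformly.

For $\phi\in\mathrm{C}_c^\infty(\R)$, the sequence $\mathfrak{v}_n(\psi_n,\phi)$ is bounded, as one sees by integrating its first term by parts. Hence $\mathfrak{a}_\nu(\psi,\phi)=0$, and so $\psi=0$ by the choice of $\mathbb{D}$. For each $R$, it follows that
\[
\limsup_{n\to\infty}|\mathfrak{s}_n(\psi_n,\psi_n)|\leq\limsup_{n\to\infty}\sup_{R\leq|s|\leq S_n}|W_n'(s)|.
\]
By \eqref{tail}, $\mathfrak{s}_n(\psi_n,\psi_n)\to0$. Now take the real part of $((\nu_n+L_n)\psi_n,\psi_n)_n$ and use \eqref{acc}. We get $\operatorname{Re}\nu\leq0$, contrary to $\operatorname{Re}\nu\geq\nu_0/2$.

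\step{IV}{An eigenvalue in $\mathbb{D}$.} Suppose that $-L_n$ has no eigenvalue in $\mathbb{D}$ for infinitely many $n$. For these $n$, the resolvent $(\nu+L_n)^{-1}$ is holomorphic near $\mathbb{D}$. By the maximum modulus principle, \eqref{res} then also holds at $\nu=\nu_0$.

Fix $\phi\in\mathrm{C}_c^\infty(\R)$. For large $n$, we have $|\mathfrak{v}_n(\phi,\chi)|\leq C_\phi\|\chi\|_{(n)}$ for all $\chi$ in the form domain, so $\phi\in\D(L_n)$. The coefficients converge uniformly on the support of $\phi$. Also $\mathfrak{a}_{\nu_0}(\psi_0,\chi)=0$ for all $\chi\in\mathrm{H}^1(\R)$, by the decay of $\psi_0$. Since $W'$ is bounded, we obtain
\[
\limsup_{n\to\infty}\|(\nu_0+L_n)\phi\|_{(n)}\leq C\big\|(1+|W|)\big(|\phi-\psi_0|+|\phi'-\psi_0'|\big)\big\|_{\mathrm{L}^2(\R)},
\]
with $C$ independent of $\phi$. By cutting off and mollifying $\psi_0$, we can make the right side arbitrarily small. Then \eqref{res} at $\nu_0$ gives $\psi_0=0$, a contradiction.

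Thus $-L_n$ has an eigenvalue in $\mathbb{D}$ for all large $n$. Consequently $(\ell_n/U_n)\sigma(\y_{\lambda_n})\leq-\nu_0/2$, as required.\qed

\appendix
\section{Supporting results}\label{app}

The first two lemmas are standard. The second is the Keller-Osserman bound \cite{Kel,Oss} in the form that we need.

\begin{lemma}\label{lem:poin}
Let $B\subset\R^j$, $j\leq3$, be a ball of radius $R$, and let $S\subset B$ have positive measure. Then, for $\z\in\mathrm{H}^1(B)$,
\[
\int_B|\z|^2\d x\leq C\frac{|B|}{|S|}\Big(\int_S|\z|^2\d x+R^2\int_B|\nabla\z|^2\d x\Big).
\]
\end{lemma}

\begin{proof}
The mean $\bar\z$ over $B$ satisfies $|S||\bar\z|^2\leq2\int_S|\z|^2+2\int_B|\z-\bar\z|^2$. Combine this with Poincar\'e's inequality.
\end{proof}

\begin{lemma}\label{lem:ko}
Let $W\in\mathrm{C}^2([-2,2];\R^j)$ solve \eqref{W}, with $\tilde\alpha\geq0$, $|\tilde\gamma|\leq1$ and $|h|\leq H$. Then $|W|\leq C(r,q)(1+H)^{1/r}$ on $[-1,1]$.
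\end{lemma}

\begin{proof}
Where $v=|W|$ is positive, we have
\[
v''\geq v^r-v^q-H\geq\tfrac12v^r-H_1,\qquad H_1=H+C(r,q).
\]
For $A=A(r)$ large, the function $v_0(s)=A(4-s^2)^{-2/(r-1)}$ satisfies $v_0''\leq\frac12v_0^r$. Hence $\bar v=v_0+(2H_1)^{1/r}$ satisfies $\bar v''\leq\frac12\bar v^r-H_1$, and it blows up at $\pm2$. At a positive maximum of $v-\bar v$, we would have $0\geq(v-\bar v)''\geq\frac12(v^r-\bar v^r)>0$. So $v\leq\bar v$.
\end{proof}

\begin{lemma}\label{lem:ray}
Let $W$ be a limit profile from Lemma \ref{lem:layer}. For every sufficiently small $k>0$, there is $\nu_0>0$ such that \eqref{ray} with $\nu=\nu_0$ has a nonzero solution $\psi_0$ with $|\psi_0|+|\psi_0'|\leq Ce^{-k|s|}$. Moreover, the values of $\nu$ for which \eqref{ray} has a nonzero $\mathrm{L}^2$ solution form a discrete subset of $\{\operatorname{Re}\nu>0\}$.
\end{lemma}

\begin{proof}
With $\nu=k\tau$, equation \eqref{ray} reads
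\begin{equation}\label{ray2}
-\psi''+(k^2+V_\tau)\psi=0,\qquad V_\tau=\frac{W''}{W-i\tau}.
\end{equation}
The function $P=-W''/W$ is nonnegative, bounded and integrable. It extends continuously to $s=0$, with $P(0)=1/W'(0)>0$. For real $\tau\geq0$, we have $|V_\tau|\leq P$, $V_0=-P$ and $V_\tau(-s)=\overline{V_\tau(s)}$. By dominated convergence, $\tau\mapsto V_\tau$ is continuous from $[0,\infty)$ to $\mathrm{L}^1$, and $V_\tau\to0$ in $\mathrm{L}^1$ as $\tau\to\infty$.

Let $\psi_\tau$ be the solution of \eqref{ray2} on $[0,\infty)$ determined by the Volterra equation
\[
\psi_\tau(s)=e^{-ks}+\int_s^\infty\frac{\sinh k(t-s)}k\,V_\tau(t)\psi_\tau(t)\d t.
\]
Successive approximation shows that $\psi_\tau$ and $\psi_\tau'$ are $O(e^{-ks})$, and that their values at $0$ depend continuously on $V_\tau\in\mathrm{L}^1$. Thus
\[
\mathcal{E}(\tau)=\operatorname{Re}\big(\psi_\tau'(0)\overline{\psi_\tau(0)}\big)
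\]
is continuous on $[0,\infty)$, and $\mathcal{E}(\tau)\to-k$ as $\tau\to\infty$.

We claim that $\mathcal{E}(0)>0$ for small $k$. Let $\varphi$ denote the real solution $\psi_\tau$ at $\tau=0$, and put
\[
Q(\phi)=\int_0^\infty\big(\phi'^2+(k^2-P)\phi^2\big)\d s.
\]
Since $-W''=PW$ and $W>0$ on $(0,\infty)$, every $\phi\in\mathrm{C}_c^\infty(0,\infty)$ satisfies
\[
\int_0^\infty(\phi'^2-P\phi^2)\d s=\int_0^\infty W^2\big((\phi/W)'\big)^2\d s\geq0.
\]
So $Q$ is positive definite on $\mathrm{H}_0^1(0,\infty)$. Integration by parts gives $Q(\varphi)=-\mathcal{E}(0)$, and shows that $\varphi$ is $Q$-orthogonal to $\mathrm{H}_0^1(0,\infty)$. Hence $\varphi(0)\neq0$, and $\varphi$ minimizes $Q$ among functions with its value at $0$. Therefore, for small $k$,
\[
-\mathcal{E}(0)\leq\varphi(0)^2Q(e^{-ks})=\varphi(0)^2\Big(k-\int_0^\infty Pe^{-2ks}\d s\Big)<0.
\]

It follows that $\mathcal{E}(\tau)=0$ for some $\tau>0$. The function $\overline{\psi_\tau(-s)}$ solves \eqref{ray2} on $(-\infty,0]$, and its Wronskian with $\psi_\tau$ at $0$ is $\pm2\mathcal{E}(\tau)=0$. A multiple of it therefore joins $\psi_\tau$ to form the required solution, with $\nu_0=k\tau$.

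Finally, for $\operatorname{Re}\tau>0$ we have $|V_\tau|\leq|W''|/\operatorname{Re}\tau$, and $W''$ tends to zero at infinity. So $(k^2-\partial_s^2)^{-1}V_\tau$ is a holomorphic family of compact operators on $\mathrm{L}^2(\R)$, whose norm tends to zero as $\tau\to+\infty$. The analytic Fredholm theorem gives the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABC} D. Albritton, E. Bru\'e and M. Colombo, Non-uniqueness of Leray solutions of the forced Navier-Stokes equations, \emph{Ann. of Math.} \textbf{196} (2022), 415--455.

\bibitem{Gal} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier-Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{GKM} S. Gautam, K. Kinra and M. T. Mohan, Feedback stabilization of convective Brinkman-Forchheimer extended Darcy equations, arXiv:2311.13672.

\bibitem{GM} M. Giaquinta and G. Modica, Non linear systems of the type of the stationary Navier-Stokes system, \emph{J. Reine Angew. Math.} \textbf{330} (1982), 173--214.

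\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman-Forchheimer equations, \emph{J. Differential Equations} \textbf{263} (2017), 7141--7161.

\bibitem{KZ} V. Kalantarov and S. Zelik, Smooth attractors for the Brinkman-Forchheimer equations with fast growing nonlinearities, \emph{Commun. Pure Appl. Anal.} \textbf{11} (2012), 2037--2054.

\bibitem{Kel} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} \textbf{10} (1957), 503--510.

\bibitem{KM} K. Kinra and M. T. Mohan, Convergence of random attractors towards deterministic singleton attractor for 2D and 3D convective Brinkman-Forchheimer equations, arXiv:2103.02154.

\bibitem{KM2} K. Kinra and M. T. Mohan, Stochastic convective Brinkman-Forchheimer equations on general unbounded domains, arXiv:2007.09376.

\bibitem{Lin} Z. Lin, Instability of some ideal plane flows, \emph{SIAM J. Math. Anal.} \textbf{35} (2003), 318--356.

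\bibitem{Mar} C. Marchioro, An example of absence of turbulence for any Reynolds number, \emph{Comm. Math. Phys.} \textbf{105} (1986), 99--106.

\bibitem{MTT} P. A. Markowich, E. S. Titi and S. Trabelsi, Continuous data assimilation for the three-dimensional Brinkman-Forchheimer-extended Darcy model, \emph{Nonlinearity} \textbf{29} (2016), 1292--1328.

\bibitem{MS} L. D. Meshalkin and Ya. G. Sinai, Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid, \emph{J. Appl. Math. Mech.} \textbf{25} (1961), 1700--1705.

\bibitem{Oss} R. Osserman, On the inequality $\Delta u\geq f(u)$, \emph{Pacific J. Math.} \textbf{7} (1957), 1641--1647.

\end{thebibliography}

\end{document}
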